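\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Self-Regularity of Deep Non-Negative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gamarnik, K{\i}z{\i}lda\u{g} and Zadik showed that a network with one hidden layer and non-negative output weights regularizes itself: small training error forces small weights, at any width. They left deeper networks open. In this paper, we prove self-regularity at every depth $L$ for bias-free ReLU networks with non-negative hidden weights and arbitrary connections from the $d$-dimensional input to every layer. Once the sample size $n$ exceeds $Ld$ by logarithmic factors, every such network that fits the data generalizes, with no restriction on its width or the size of its weights. This threshold is optimal up to logarithms. So is the rate $\sqrt{Ld/n}$ that we obtain for unpenalized least squares. The conclusion fails if one layer has signed weights, if hidden biases are allowed, or if the activation is a step or a sigmoid. The analysis applies the structural coherence condition of Gu and Banerjee at every layer, and our bounds are in terms of the Gaussian width of the resulting normalized networks.
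\end{abstract}

\section{Introduction}

Generalization bounds for neural networks usually control either the number of parameters \cite{bhlm} or a norm of the weights \cite{bft,grs,nts}. For a wide network trained without a penalty, the first is too large and the second is known only after training. Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{gkz} found a setting where neither has to be imposed. If a network with one hidden layer has non-negative output weights, then small training error forces these weights to be small, whatever the width and the training algorithm. They called this \emph{self-regularity}, and left open whether it extends to deeper networks and what must be assumed about the internal weights.

In this paper, we answer this question. We consider networks with $L\ge1$ hidden layers,
\begin{equation}\label{eq:net}
z_1=(U_0x)_+,\qquad z_{l+1}=(A_lz_l+U_lx)_+\quad(1\le l<L),\qquad f(x)=A_Lz_L+U_Lx,
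\end{equation}
where $x\in\R^d$, the output is scalar, the matrices $A_l$ are entrywise non-negative, and the $U_l$ are arbitrary. These are the bias-free input convex networks of \cite{axk}. Let $\cN_L$ be the set of all such functions, with \emph{any widths} and \emph{weights of any size}. Without $U_1,\dots,U_{L-1}$ the model collapses to one hidden layer. With them it does not: the maximum of $L+1$ coordinates needs exactly $L$ hidden layers \cite{bbhry}.

We observe $n\ge3$ independent copies $(x_i,y_i)$ of a pair $(x,y)$ with $\E e^{|y|/M}\le2$. As in \cite{gkz}, we assume that for some $\mu>0$ and all unit vectors $u$,
\[
\text{(A1)}\quad \E\ip{u}{x}_+\ge\mu,\qquad\qquad \text{(A2)}\quad \E e^{|\ip{u}{x}|}\le2 .
\]
The class $\cN_L$ is invariant under invertible linear maps of $x$, so the scale in (A2) is only a normalization. The design need not be centered or have independent coordinates.

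Every layer of \eqref{eq:net} forms superpositions of an unlimited number of components. For superposition models, Gu and Banerjee \cite{gb} introduced the \emph{structural coherence} (SC) condition, a reverse triangle inequality which says that components cannot cancel. Under SC, a sum of bounded norm is a convex combination of components of bounded norm. Its Gaussian width is therefore governed by the largest component width, and not by the sum of the widths. We show that the units of \eqref{eq:net} satisfy SC modulo linear functions, and that the argument can be iterated with no multiplicative loss per layer.

The resulting bound has the following form. If $\eps_n\le1$, then with high probability, for all $f\in\cN_L$,
\begin{equation}\label{eq:main}
\|f-y\|\le(1+\eps_n)\|f-y\|_n+\eps_nM,\qquad \eps_n=C_\mu\log^4(n)\sqrt{\frac{Ld}{n}} .
\end{equation}
Here $\|f-y\|$ and $\|f-y\|_n$ are the root mean squared population and training errors. Up to logarithms, the sample complexity at unlimited width is thus the number of parameters of a network of width one. We also prove that unpenalized least squares is minimax optimal up to logarithms, and that the conditions on signs, biases and activation cannot be dropped.

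\textbf{Notation:} We write $\|\cdot\|$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms, and $\|\cdot\|_2$ for the Euclidean norm. We set $\ell_p(x)=\ip{p}{x}$, and $\vee$ is the pointwise maximum. The Gaussian width of $T\subset\R^n$ is $w(T)=\E\sup_{t\in T}\ip{g}{t}$ with $g\sim N(0,I_n)$. Constants $c,C>0$ are absolute, $C_\mu\ge1$ depends only on $\mu$, and all may change between lines.

Section~\ref{sec:det} reduces the problem to three deterministic conditions. Section~\ref{sec:geo} derives the first from structural coherence. Sections~\ref{sec:re} and~\ref{sec:bound} establish the other two and state the main theorem. Section~\ref{sec:low} gives lower bounds, Section~\ref{sec:rel} discusses related work, Section~\ref{sec:app} gives applications, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Error Structure and Generalization Guarantees}\label{sec:det}

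Besides arbitrary labels, we consider the regression model
\begin{equation}\label{eq:reg}
y=f^*(x)+\omega,\qquad f^*\in\cN_L,\qquad \omega\sim N(0,\sigma^2)\text{ independent of }x .
\end{equation}
In this model, $\hat f$ denotes any element of $\cN_L$ with $\|\hat f-y\|_n\le\|f^*-y\|_n$. This covers least squares over any architecture wide enough to represent $f^*$.

The class $\cN_L$ is an unbounded cone. We compare it with a bounded class $\cH$, defined in the next section, which satisfies $\theta\cH\subset\cH$ for $\theta\in[0,1]$. The \emph{normal form} (NF) condition with constant $\kappa\ge1$ says that the size of a function controls the scale needed to represent it:
\[
\text{(NF)}\qquad f\in\kappa\|f\|\,\cH\quad\text{for all }f\in\cN_L .
\]
We also need a \emph{restricted eigenvalue} (RE) condition with tolerance $\gamma$ and, in model \eqref{eq:reg}, a bound on the \emph{noise-design} (ND) interaction. For all $f,f'\in\cH$ and $\theta\in[0,1]$, we require
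\begin{align*}
\text{(RE)}\qquad&\|f-f'-\theta y/M\|_n\ge\|f-f'-\theta y/M\|-\gamma,\\
\text{(ND)}\qquad&\frac2n\sum_{i=1}^n\omega_i\big(f(x_i)-f'(x_i)\big)\le\sigma\gamma .
\end{align*}

\begin{theorem}[Deterministic bound]\label{th:det}
Assume NF and RE, and let $6\kappa\gamma\le\eps\le1$. Then every $f\in\cN_L$ satisfies
$\|f-y\|\le(1+\eps)\|f-y\|_n+\eps M$. In model \eqref{eq:reg}, if ND also holds, then
\[
\|\hat f-f^*\|^2\le\eps\sigma\|f^*\|+\eps^2(\sigma^2+\|f^*\|^2).
\]
\end{theorem}

It remains to find a class $\cH$ that is large enough for NF and small enough for RE and ND.

\section{Geometry of Structural Coherence}\label{sec:geo}

Let $\cN_0$ be the linear functions. A \emph{unit} of depth $l$ is a function $\ell_p\vee h$ with $h\in\cN_{l-1}$. Since $\ell_p\vee h=\ell_p+(h-\ell_p)_+$, the class $\cN_l$ consists of the finite sums of units of depth $l$. Units are preserved by positive scaling and by adding linear functions. The classes $\cN_l$ are nested convex cones, so they also contain the networks with leaky ReLU activation $\alpha t+(1-\alpha)t_+$, $\alpha\in[0,1]$. Their elements are sublinear, and hence are maxima of their linear minorants.

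The linear parts of different units can cancel. We therefore use the seminorm $\|f\|_\circ=\inf_p\E|f-\ell_p|$.

\begin{theorem}[Structural coherence]\label{th:sc}
Assume (A1) and (A2). There is a linear functional $W$ on integrable functions of $x$ which vanishes on linear functions and satisfies
\begin{equation}\label{eq:W}
W(h)\ge\E h\ \text{ for }h\ge0,\qquad |W(h)|\le\frac2\mu\,\E|h|\ \text{ for all }h .
\end{equation}
Consequently, for every $k$ and all sublinear $f_1,\dots,f_k$,
\[
\text{\rm(SC)}\qquad\Big\|\sum_{j=1}^kf_j\Big\|_\circ\ge\frac\mu2\sum_{j=1}^k\|f_j\|_\circ .
\]
\end{theorem}

The constant does not depend on $k$, which is why the width will not matter. Applying SC separately at each layer would still cost $(2/\mu)^L$. We avoid this by normalizing with $W$ itself. It is exactly additive over sums, and it can only decrease when we pass from $\ell_p\vee h$ to $h$.

For a set $\cG$ of functions or vectors, define
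\[
\cT_0(\cG)=\conv\cG,\qquad \cT_l(\cG)=\conv\{a\vee t:\ a\in\cG,\ t\in\cT_{l-1}(\cG)\}.
\]
Our bounded class is
\[
\cH=\cT_L\big(\{\ell_p:\|p\|_2\le1\}\big).
\]
It consists of networks in which every sum is a convex combination and every input weight vector has norm at most one.

\begin{theorem}[Normal form]\label{th:nf}
Under (A1) and (A2), NF holds with $\kappa=C_\mu\log(eLd)$.
\end{theorem}

The original weights in \eqref{eq:net} cannot be bounded in terms of $f$, because rescaling a unit need not change the function. Theorem~\ref{th:nf} provides an equivalent network of the same depth whose weights are all controlled. For $L=1$ and $f=\sum_ja_j\ip{u_j}{x}_+$ with unit vectors $u_j$, \eqref{eq:W} gives $\sum_ja_j\le2\|f\|/\mu^2$. This is the population form of the outer norm bound of \cite{gkz}.

\section{Restricted Eigenvalue Condition for Deep Networks}\label{sec:re}

Convex hulls do not change Gaussian width, so only the $L$ rounds of maxima contribute. Applying the contraction principle at each round gives a width proportional to $L$, and hence a sample size proportional to $L^2$. The next lemma gives the correct dependence.

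\begin{lemma}[Gaussian width bound]\label{lem:gw}
If $\cG\subset[0,1]^n$ has $N$ elements, then
\[
w(\cT_L(\cG))\le2\sqrt{n(L+1)\log N}.
\]
\end{lemma}

To handle unbounded designs, let $b=40\log n$, let $\chi$ clip a real number to $[-b,b]$, and put
\[
\bar\cH=\cT_L\big(\{\chi\circ\ell_p:\|p\|_2\le1\}\big).
\]
For each $f\in\cH$, fix a representation and clip every linear function in it. Call the result $\bar f\in\bar\cH$.

\begin{lemma}[Clipping]\label{lem:clip}
Assume (A2) and $n\ge Ld$.
\begin{enumerate}
\item[(a)] The restriction of $\bar\cH$ to any $n$ points has Gaussian width at most $C\log^{3/2}(n)\sqrt{nLd}$.
\item[(b)] Every $f\in\cH$ satisfies $\|f-\bar f\|^2\le4(L+1)e^{-b}$. With probability at least $1-4/n^2$, every $f\in\cH$ satisfies $\|f-\bar f\|_n^2\le C\log^3(n)Ld/n$.
\end{enumerate}
\end{lemma}

Combining these estimates with a theorem of Srebro, Sridharan and Tewari \cite{sst} gives RE.

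\begin{theorem}[Restricted eigenvalue condition]\label{th:re}
Assume (A2) and $n\ge Ld$. With probability at least $1-C/n$, RE holds with $\gamma=C\log^3(n)\sqrt{Ld/n}$.
\end{theorem}

\section{General Error Bound}\label{sec:bound}

The same estimates control the interaction with the noise.

\begin{lemma}\label{lem:nd}
In model \eqref{eq:reg}, assume (A2) and $n\ge Ld$. With probability at least $1-C/n$, ND holds with $\gamma=C\log^{3/2}(n)\sqrt{Ld/n}$.
\end{lemma}

We can now state the main result.

\begin{theorem}[Self-regularity at every depth]\label{th:main}
Assume (A1) and (A2), and suppose that
\[
\eps_n=C_\mu\log^4(n)\sqrt{Ld/n}\le1 .
\]
With probability at least $1-C/n$, the following statements hold.
\begin{enumerate}
\item[(a)] Every $f\in\cN_L$ satisfies $\|f-y\|\le(1+\eps_n)\|f-y\|_n+\eps_nM$.
\item[(b)] Every $f\in\cN_L$ belongs to $r\cH$ with $r=C_\mu\log(eLd)\,(\|f-y\|_n+M)$.
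\item[(c)] In model \eqref{eq:reg}, every choice of $\hat f$ satisfies
\[
\|\hat f-f^*\|^2\le\eps_n\sigma\|f^*\|+\eps_n^2(\sigma^2+\|f^*\|^2).
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) assume no relation between $x$ and $y$. They say that small training error forces both small population error and small weights in the normal form. In the noiseless case, part (c) shows that \emph{every} interpolating network has relative squared error at most $Ld/n$, up to logarithms.

\section{Lower Bounds and Necessary Conditions}\label{sec:low}

In this section $x\sim N(0,I_d)$, so $x/2$ satisfies (A1) and (A2) with an absolute constant $\mu$. We first show that no penalty, and no other estimator, improves substantially on Theorem~\ref{th:main}(c).

\begin{theorem}[Minimax lower bound]\label{th:low}
Suppose $Ld\le n\le e^{cd}$ and $\sqrt{Ld/n}\le\sigma\le\sqrt{n/(Ld)}$. For every estimator $\tilde f$ in model \eqref{eq:reg}, there is $f^*\in\cN_L$ with $\|f^*\|\le1$ such that, with probability at least $1/2$,
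\[
\|\tilde f-f^*\|^2\ge\frac{c\,\sigma}{\log^9n}\sqrt{\frac{Ld}{n}} .
\]
\end{theorem}

For these values of $\sigma$ and for $\|f^*\|\le1$, the bound in Theorem~\ref{th:main}(c) is at most $C\log^8(n)\,\sigma\sqrt{Ld/n}$. The two bounds therefore agree up to logarithms in depth, dimension, sample size and noise level.

We next examine the architecture. Part (b) below concerns the other two activations studied in \cite{gkz}.

\begin{proposition}\label{prop:nec}
(a) Let $d\ge2$. Allow negative entries in any one of $A_1,\dots,A_L$, or allow biases in any one hidden layer. Then for every $n$, almost surely, every network can be modified to have the same training error and arbitrarily large population error.

(b) Let $d\ge C$ and $n\le e^{cd}$. In \eqref{eq:net}, take $L=2$ and replace the ReLU by the step or sigmoid activation. There is a label $y\in\{0,1\}$ such that, with probability at least $1-e^{-cd}$, there are networks with arbitrarily small training error and $\|f-y\|^2\ge1/8$.
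\end{proposition}

\section{Related Work}\label{sec:rel}

The closest work is \cite{gkz}. For one hidden layer and ReLU activation, it bounds the output weights from order $d\log d$ samples, and it obtains generalization guarantees through the fat-shattering dimension. For that weight bound at $L=1$, its logarithmic factor is smaller than ours. Our contribution is the extension to all depths, with the optimal polynomial dependence on $L$ and $d$. Self-regularization by sign constraints was known earlier for non-negative least squares \cite{mein,sh}.

Other bounds for deep networks do not yield Theorem~\ref{th:main}. Parameter counting \cite{bhlm} grows with the width. Norm-based bounds \cite{bft,grs,nts}, including recent bounds for deep variation spaces \cite{nn}, take control of the weights as a hypothesis. The entropy bounds in \cite{dsm} for input convex maxout networks concern fixed architectures with bounded weights.

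The SC condition, its use to pass from a sum to a convex hull, and the RE and ND scheme come from Gu and Banerjee \cite{gb}, who build on the geometric condition of McCoy and Tropp \cite{mt}. In \cite{gb}, SC is an assumption on the error cones of finitely many norms. Here it is proved for the components themselves and used recursively. Additive functionals of Minkowski sums are also used in \cite{bby} to study the depth of polytopes.

Several other ideas in the proofs are borrowed. The telescoping bound in Theorem~\ref{th:nf} adapts the analysis of Steiner points of nested convex bodies in \cite{bklls}. Peeling layers inside an exponential moment to obtain $\sqrt L$ is due to \cite{grs}. Our maxima do not fix the origin, so we prove a variant of the contraction principle \cite{lt} with negatively biased multipliers. It is related to the contraction property of the Wills functional \cite{mour}. The decoupling argument in Lemma~\ref{lem:clip} follows \cite{alpt,bour}.

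\section{Application of the General Bound}\label{sec:app}

\subsection{Input Convex Networks with Biases}

By Proposition~\ref{prop:nec}, training error alone cannot control a network with biases. One further pass over the training data is enough. Let $f$ be computed by \eqref{eq:net} with arbitrary biases added in every layer, and let $f^-$ be computed by the same network with all biases negated.

\begin{theorem}\label{th:bias}
Assume (A1), (A2) and $\eps_n\le1$. With probability at least $1-C/n$, all such networks satisfy
\[
\|f-y\|\le\|f-y\|_n+\eps_n\big(\|f\|_n+\|f^-\|_n+M\big).
\]
The same holds with the softplus activation $\log(1+e^t)$.
\end{theorem}

\subsection{Memorization of Random Labels}

Let $x\sim N(0,I_d)$, and let $y$ be uniform on $\{1,2\}$ and independent of $x$. Every function has $\|f-y\|\ge1/2$, and we may take $M=3$. If $\eps_n\le1/12$, Theorem~\ref{th:main}(a) shows that with high probability every $f\in\cN_L$ has $\|f-y\|_n\ge1/5$. A converse holds already at width one.

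\begin{proposition}\label{prop:mem}
If $\lceil n/L\rceil\le d/(96\log n)$, then with probability at least $1-2/n$ these labels are interpolated by a maximum of at most $L$ linear functions.
\end{proposition}

Up to logarithms, $\cN_L$ can therefore memorize $Ld$ random labels and no more. In particular, the sample size condition in Theorem~\ref{th:main} is optimal up to logarithms.

\section{Conclusions}\label{sec:conc}

Bias-free ReLU networks with non-negative hidden weights regularize themselves at every depth. Structural coherence removes the dependence on width, and each layer costs about $d$ samples. Our guarantees apply to any network that fits the data, but they do not provide an efficient way to find one. We have not determined the optimal logarithmic factors.

\section*{Appendix}
\appendix

We repeatedly use the following consequences of $\E e^{|Z|}\le2$:
\begin{equation}\label{eq:psi}
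\E|Z|\le1,\qquad\E Z^2\le2,\qquad P(|Z|>t)\le2e^{-t},\qquad\E(|Z|-t)_+^2\le4e^{-t}\quad(t\ge0).
\end{equation}
In particular, $\mu\le1$ and $\|y\|\le2M$.

\section{Proof of Theorem \ref{th:det}}

Put $\delta=\kappa\gamma\le\eps/6$. By NF, $(f-y)/(\kappa\|f\|+M)$ has the form appearing in RE, with $f'=0$. Since $\|f\|\le\|f-y\|+2M$,
\[
\|f-y\|\le\|f-y\|_n+\gamma(\kappa\|f\|+M)\le\|f-y\|_n+\delta\|f-y\|+3\delta M .
\]
Rearranging proves the first claim.

Now let $\Delta=\hat f-f^*$ and $D=\|f^*\|+\|\Delta\|$. Both $\hat f$ and $f^*$ lie in $\kappa D\cH$. The definition of $\hat f$ and ND give
\[
\|\Delta\|_n^2\le\frac2n\sum_i\omega_i\Delta(x_i)\le\delta\sigma D .
\]
RE with $\theta=0$ gives $\|\Delta\|\le\|\Delta\|_n+\delta D$. Hence
\[
\|\Delta\|^2\le2\delta\sigma D+2\delta^2D^2
\le2\delta\sigma\|f^*\|+4\delta^2(\sigma^2+\|f^*\|^2)+\big(\tfrac14+4\delta^2\big)\|\Delta\|^2 .
\]
Since $\frac14+4\delta^2\le\frac12$, the second claim follows. \qed

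\section{Geometry of Structural Coherence}

\subsection{Proof of Theorem \ref{th:sc}}

The set $\{\E[\phi(x)x]:0\le\phi\le1\}\subset\R^d$ is convex. It is compact because $\{0\le\phi\le1\}$ is weakly compact in $L^2$. Its support function is $u\mapsto\E\ip{u}{x}_+$, so by (A1) it contains the centered ball of radius $\mu$. Since $\|\E x\|_2\le1$, some $\phi$ satisfies $\E[\phi(x)x]=-\mu\E x$. Define
\[
W(h)=\E\big[(1+\phi(x)/\mu)\,h(x)\big].
\]
This functional vanishes on linear functions. Its weight lies in $[1,2/\mu]$, which gives \eqref{eq:W}.

If $\ell$ is a linear minorant of $f_j$, then $\|f_j\|_\circ\le\E(f_j-\ell)\le W(f_j)$. Therefore
\[
\sum_j\|f_j\|_\circ\le W\Big(\sum_jf_j\Big)\le\frac2\mu\Big\|\sum_jf_j\Big\|_\circ ,
\]
which is SC. \qed

\subsection{Proof of Theorem \ref{th:nf}}

\textbf{(a) Linear minorants.} Let $f$ be sublinear, with linear minorants $\ell_p$ and $\ell_{p'}$. By (A1) and \eqref{eq:W},
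\[
\mu\|p'-p\|_2\le\E(\ell_{p'}-\ell_p)_+\le\E(f-\ell_p)\le W(f).
\]
Taking the maximum over $\ell_{p'}$ gives
\begin{equation}\label{eq:minor}
0\le f(x)-\ell_p(x)\le W(f)\|x\|_2/\mu\qquad\text{for all }x .
\end{equation}
In particular, $W(f)\ge0$, with equality only for linear $f$.

\textbf{(b) Linear parts.} We have $\Sigma=\E xx^T\succeq\mu^2I$. Put $s(h)=\Sigma^{-1}\E[xh(x)]$. Then $\ell_{s(h)}$ is the orthogonal projection of $h$ onto the linear functions, so $s(\ell_p)=p$ and $\|s(h)\|_2\le\|h\|/\mu$. Let $\beta=2\log(3\sqrt d\,(L+1)/\mu)$.

Suppose $0\le h(x)\le v\|x\|_2/\mu$ for a number $v\ge0$. For every unit vector $u$, Cauchy--Schwarz and \eqref{eq:psi} give
\[
\E[\ip{u}{x}h]\le\beta\,\E h+\big\|(\ip{u}{x}-\beta)_+\big\|\,\|h\|\le\beta\,\E h+2e^{-\beta/2}\,\frac{v\sqrt{2d}}{\mu} .
\]
Thus
\begin{equation}\label{eq:drift}
\|s(h)\|_2\le\mu^{-2}\Big(\beta\,\E h+\frac{v}{L+1}\Big).
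\end{equation}

\textbf{(c) Induction on depth.} Put $r_l=\mu^{-2}(\beta+l/(L+1))$. We claim that for $0\le l\le L$ and $f\in\cN_l$,
\begin{equation}\label{eq:ind}
f\in\cT_l\big(\{\ell_p:\ \|p-s(f)\|_2\le r_lW(f)\}\big).
\end{equation}
This holds for linear $f$, since $\cG\subset\cT_l(\cG)$ for every $\cG$. In particular, it holds for $l=0$.

Let $l\ge1$, and first take a unit $f=\ell_p\vee f'$. Write $v=W(f)$ and $v'=W(f')$, so that $0\le v'\le v$. A linear minorant of $f'$ is also one of $f$. Hence, by \eqref{eq:minor}, both $f-\ell_p$ and $f-f'$ lie between $0$ and $v\|x\|_2/\mu$. By \eqref{eq:W}, their means are at most $v$ and $v-v'$, respectively. Now \eqref{eq:drift} gives
\[
\|s(f)-p\|_2\le r_lv,\qquad
\|s(f)-s(f')\|_2\le\mu^{-2}\Big(\beta(v-v')+\frac v{L+1}\Big)\le r_lv-r_{l-1}v' .
\]
The ball of radius $r_lv$ around $s(f)$ thus contains $p$, and also the ball of radius $r_{l-1}v'$ around $s(f')$. The induction hypothesis for $f'$ gives \eqref{eq:ind} for $f$.

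Next let $f=\sum_jf_j$ be a nonlinear sum of units. Terms with $W(f_j)=0$ satisfy $f_j=\ell_{s(f_j)}$. Therefore
\[
f=\sum_{j:\,W(f_j)>0}\frac{W(f_j)}{W(f)}\,\tilde f_j,\qquad
\tilde f_j=\ell_{s(f)}+\frac{W(f)}{W(f_j)}\big(f_j-\ell_{s(f_j)}\big).
\]
This is a convex combination. Each $\tilde f_j$ is a unit with $s(\tilde f_j)=s(f)$ and $W(\tilde f_j)=W(f)$, so it lies in the convex set in \eqref{eq:ind}. This proves the claim.

Finally, $\|s(f)\|_2+r_LW(f)\le(\mu^{-1}+2\mu^{-3}(\beta+1))\|f\|$, which proves NF. \qed

\section{Restricted Eigenvalue Condition}

\subsection{Proof of Lemma \ref{lem:gw}}

Fix $\lambda>0$ and put $\xi_i=\lambda(g_i-\lambda)$. The function
\[
m(z)=\E e^{z\xi_i}=e^{\lambda^2(z^2/2-z)}
\]
is non-increasing and at most one on $[0,1]$. For compact $T\subset[0,1]^n$, define $\Psi(T)=\E\max_{t\in T}e^{\ip{\xi}{t}}$. This quantity is unchanged by convex hulls, subadditive under unions, and at most one for singletons. We show that
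\begin{equation}\label{eq:contr}
\Psi(\{a\vee t:t\in T\})\le\Psi(T)\qquad\text{for every }a\in[0,1]^n .
\end{equation}

It suffices to change one coordinate at a time, say the first. Condition on $\xi_2,\dots,\xi_n$ and put $\alpha(t)=\exp(\sum_{i\ge2}\xi_it_i)$. Let $t^*$ maximize $\alpha$ on $T$, with value $\alpha^*$. Set
\[
S=\max_{t\in T}\alpha(t)e^{\xi_1t_1},\qquad S'=\max_{t\in T}\alpha(t)e^{\xi_1(a_1\vee t_1)},\qquad
S''=S+\alpha^*\big(e^{\xi_1(a_1\vee t_1^*)}-e^{\xi_1t_1^*}\big).
\]
Since $S\ge\alpha^*e^{\xi_1t_1^*}$, we always have $S''\ge\alpha^*e^{\xi_1(a_1\vee t_1^*)}$. We check that $S'\le S''$.
\begin{itemize}
\item If $\xi_1\ge0$, then $S'=\max\{S,\alpha^*e^{\xi_1a_1}\}$, and $S''$ is at least each of these terms.
\item If $\xi_1<0$, then $S'\le\min\{S,\alpha^*e^{\xi_1a_1}\}$. When $t_1^*\ge a_1$ we have $S''=S$. Otherwise $S''\ge\alpha^*e^{\xi_1a_1}$.
\end{itemize}
The point $t^*$ does not depend on $\xi_1$. Integrating over $\xi_1$ gives
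\[
\E S'\le\E S+\alpha^*\big(m(a_1\vee t_1^*)-m(t_1^*)\big)\le\E S ,
\]
which proves \eqref{eq:contr}.

It follows that $\Psi(\cT_0(\cG))\le N$ and $\Psi(\cT_l(\cG))\le N\Psi(\cT_{l-1}(\cG))$. Thus $\Psi(\cT_L(\cG))\le N^{L+1}$. Since $\lambda\ip{g}{t}\le\ip{\xi}{t}+\lambda^2n$, Jensen's inequality yields
\[
w(\cT_L(\cG))\le\frac{(L+1)\log N}{\lambda}+\lambda n .
\]
Optimizing over $\lambda$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:clip}}

\textbf{(a)} Fix points $x_1,\dots,x_n$, and round each $\chi(\ip{p}{x_i})$ down to the grid $\{-b+2bj/n:0\le j\le n\}$. The rounded vector is determined by the truth values of $n^2$ affine inequalities in $p\in\R^d$. By the hyperplane arrangement bound, there are at most $(n^2+1)^d$ such vectors.

Maxima and convex combinations do not increase uniform errors. Rounding therefore changes each element of $\bar\cH$ by at most $2b/n$ in every coordinate. After translating and rescaling, Lemma~\ref{lem:gw} bounds the width by
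\[
4b\sqrt{n(L+1)d\log(n^2+1)}+2b .
\]

\textbf{(b)} We have $(a\vee t-\bar a\vee\bar t)^2\le(a-\bar a)^2+(t-\bar t)^2$. By convexity and induction, for every probability measure $Q$ and every $f\in\cH$,
\begin{equation}\label{eq:trunc}
\|f-\bar f\|_{L^2(Q)}^2\le(L+1)\sup_{\|p\|_2\le1}\int(|\ip{p}{x}|-b)_+^2\,dQ(x).
\end{equation}
The population bound follows from \eqref{eq:psi}.

For the empirical bound, put
\[
R=\max_i\|x_i\|_2,\qquad S_m=\max_{|I|\le m}\ \max_{\tau_i=\pm1}\Big\|\sum_{i\in I}\tau_ix_i\Big\|_2 .
\]
A union bound over the $nd\le n^2$ coordinates gives $R\le4\sqrt d\log n$ with probability at least $1-2/n^2$.

Fix disjoint sets $I,J$ of size at most $m$, and signs on $J$. Let $u$ be the direction of $\sum_{j\in J}\tau_jx_j$, or a fixed unit vector if this sum is zero. Since $u$ is independent of $(x_i)_{i\in I}$, (A2) gives
\[
P\Big(\sum_{i\in I}|\ip{u}{x_i}|>10m\log n\Big)\le2^mn^{-10m}.
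\]
There are at most $(n+1)^m(2n+1)^m$ choices, and $2(n+1)(2n+1)\le n^4$. With probability at least $1-2n^{-6}$, none of these events occurs for any $m$.

Work on the intersection of these two good events. Let $|I|\le m$, and let $J$ be a uniformly random subset of $I$. Then
\[
\Big\|\sum_{i\in I}\tau_ix_i\Big\|_2^2
=\sum_{i\in I}\|x_i\|_2^2+4\,\E_J\Big\langle\sum_{i\in I\setminus J}\tau_ix_i,\sum_{j\in J}\tau_jx_j\Big\rangle
\le mR^2+bmS_m .
\]
Thus $S_m\le\sqrt mR+bm$. For $\|p\|_2\le1$, the $m$-th largest of the numbers $|\ip{p}{x_i}|$ is at most $S_m/m\le b+R/\sqrt m$. Therefore
\[
\sum_{i=1}^n(|\ip{p}{x_i}|-b)_+^2\le R^2\sum_{m=1}^n\frac1m\le Cd\log^3n .
\]
Now apply \eqref{eq:trunc} to the empirical measure. \qed

\subsection{Proof of Theorem \ref{th:re}}

We use \cite[Theorem 1]{sst} for the squared loss, in the following form. Let $\mathcal F$ be a class of functions bounded in absolute value by $B$. With independent uniform signs $\tau_i$, let
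\[
\mathfrak R=\sup_{z_1,\dots,z_n}\E\sup_{h\in\mathcal F}\frac1n\Big|\sum_i\tau_ih(z_i)\Big|,
\qquad \gamma_0=\log^{3/2}(n)\,\mathfrak R+B\sqrt{\frac{\log n}{n}} .
\]
Then, with probability at least $1-1/n$ over an i.i.d.\ sample, every $h\in\mathcal F$ satisfies
\[
\|h\|^2\le\|h\|_n^2+C(\gamma_0\|h\|_n+\gamma_0^2).
\]
In particular, $\|h\|\le\|h\|_n+C\gamma_0$.

Apply this to the functions $h(x,y)=t(x)-t'(x)-\theta\chi(y/M)$ with $t,t'\in\bar\cH$ and $\theta\in[0,1]$. Here $B=3b$. For $0\in T\subset\R^n$, we have $\E\sup_{t\in T}|\ip{\tau}{t}|\le\sqrt{2\pi}\,w(T)$. The term containing $y$ adds at most $b/\sqrt n$ to $\mathfrak R$. Lemma~\ref{lem:clip}(a) thus gives $\gamma_0\le C\log^3(n)\sqrt{Ld/n}$.

It remains to remove the clipping. By \eqref{eq:psi}, $\|y/M-\chi(y/M)\|\le2e^{-b/2}$, and no sample label is clipped with probability at least $1-2ne^{-b}$. By Lemma~\ref{lem:clip}(b), replacing $\bar f,\bar f'$ with $f,f'$ changes each of the two norms by at most $C\log^{3/2}(n)\sqrt{Ld/n}$. The triangle inequality gives RE. \qed

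\section{Error Bound}

\subsection{Proof of Lemma \ref{lem:nd}}

Condition on the design. By Lemma~\ref{lem:clip}(a), the supremum of $\frac1n\sum_i\omega_i(t-t')(x_i)$ over $t,t'\in\bar\cH$ has mean at most $C\sigma\log^{3/2}(n)\sqrt{Ld/n}$. It is $2b/\sqrt n$-Lipschitz in $(\omega_i)$. By Gaussian concentration, it exceeds its mean by more than $2b\sigma\sqrt{2\log(n)/n}$ with probability at most $1/n$.

Also, $\|\omega\|_n\le2\sigma$ with probability at least $1-e^{-n/2}$. By Cauchy--Schwarz, removing the clipping then adds at most $4\sigma\sup_{f\in\cH}\|f-\bar f\|_n$. Lemma~\ref{lem:clip}(b) bounds this term. \qed

\subsection{Proof of Theorem \ref{th:main}}

The condition $\eps_n\le1$ implies $n\ge Ld$, so Theorem~\ref{th:nf} gives $\kappa\le C_\mu\log n$. By Theorem~\ref{th:re} and Lemma~\ref{lem:nd}, RE and, in model \eqref{eq:reg}, ND hold with $\gamma=C\log^3(n)\sqrt{Ld/n}$. Choose the constant in $\eps_n$ so that $6\kappa\gamma\le\eps_n$. Theorem~\ref{th:det} gives (a) and (c). Part (a) implies $\|f\|\le2\|f-y\|_n+3M$, and NF then gives (b). \qed

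\section{Lower Bounds}

\subsection{Proof of Theorem \ref{th:low}}

\textbf{(a) A family of networks.} Since $3\le n\le e^{cd}$ and $c$ is small, $d$ is large. Write $x=(z,z')$, with dimensions $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Put
\[
\lambda=\log n,\qquad q=\lfloor\log_2(L+1)\rfloor,\qquad
k=\Big\lceil\frac1\sigma\sqrt{\frac n{Ld}}\Big\rceil,\qquad D=\lceil\log_2(2k)\rceil .
\]
Then $k\le n$, $q,D\le C\lambda$, and $1/k\ge\frac\sigma2\sqrt{Ld/n}$.

Choose $Q_1,\dots,Q_k\in\R^{q\times d_1}$ with orthonormal rows such that $Q_iQ_j^T$ has operator norm at most $1/2$ for $i\ne j$. Such matrices exist. Indeed, for independent uniform choices, a union bound over $1/4$-nets bounds the failure probability by $k^2\,81^qe^{-d_1/32}<1$.

For $j\le k$ and $a\in\{\pm1\}^q$, take $v_{j,a}\in\{\pm d_2^{-1/2}\}^{d_2}$ with $v_{j,-a}=-v_{j,a}$. The collection $V=(v_{j,a})$ consists of $m=k2^{q-1}d_2\ge kLd/12$ free signs. With $\eta=c_1\lambda^{-3}$ for a small constant $c_1$, define
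\[
h_j(x)=\max_{a\in\{\pm1\}^q}\big(\ip{a}{Q_jz}+\eta\ip{v_{j,a}}{z'}\big),\qquad
f_V=\frac{c_1}{\lambda k}\sum_{j=1}^kh_j .
\]
Each $h_j$ is a maximum of at most $L+1$ linear functions, so $f_V\in\cN_L$.

Let $Y_j=\max_a|\ip{v_{j,a}}{z'}|$. Then $\E Y_j^3\le Cq^{3/2}$ and
\begin{equation}\label{eq:near}
\big|h_j-\|Q_jz\|_1\big|\le\eta Y_j .
\end{equation}
Hence $\|h_j\|\le Cq$, and $\|f_V\|\le1$ for small $c_1$.

The maximum defining $h_j$ is attained at $a=\sign(Q_jz)$ unless some coordinate of $Q_jz$ has absolute value at most $\eta Y_j$. Given $z'$, this exception has probability at most $q\eta Y_j$. Therefore
\begin{equation}\label{eq:lin}
h_j=\|Q_jz\|_1+\eta\ip{v_{j,\sign(Q_jz)}}{z'}+e_j,\qquad
0\le e_j\le2\eta Y_j,\qquad\|e_j\|^2\le C\eta^3q^{5/2}.
\end{equation}

\textbf{(b) Separation.} Let $\Pi$ be the orthogonal projection onto Hermite degrees at least $D$ in $z$. It maps functions of $Q_jz$ to functions of $Q_jz$. We use two facts, both conditionally on $z'$.

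First, on Hermite degree $r$, the correlation between functions of $Q_iz$ and $Q_jz$ is given by the $r$-th symmetric tensor power of $Q_iQ_j^T$. For $i\ne j$ its norm is at most $2^{-r}$. So if $\psi_j$ is a function of $(Q_jz,z')$, then
\begin{equation}\label{eq:orth}
\Big\|\sum_j\Pi\psi_j\Big\|^2\ge(1-k2^{-D})\sum_j\|\Pi\psi_j\|^2\ge\frac12\sum_j\|\Pi\psi_j\|^2 .
\end{equation}

Second, if $\phi$ is an odd function of $\sign(\zeta)$, where $\zeta=Q_jz$, then
\begin{equation}\label{eq:high}
\|\Pi\phi\|^2\ge cD^{-1/2}\|\phi\|^2 .
\end{equation}
To see this, recall that the squared Hermite coefficients of the sign function are the Taylor coefficients of $\frac2\pi\arcsin t$. The coefficient of $t^{2i+1}$ is $\frac2\pi\binom{2i}{i}4^{-i}/(2i+1)\ge c(i+1)^{-3/2}$, so the mass on degrees at least $D$ is at least $cD^{-1/2}$. Degrees add under products in distinct variables, so the same holds for $\prod_{l\in S}\sign(\zeta_l)$ whenever $S\neq\emptyset$. These products have distinct parities under coordinate reflections, so they remain orthogonal after applying $\Pi$. Expanding $\phi$ in them proves \eqref{eq:high}.

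Suppose $V$ and $V'$ differ in at least $m/4$ signs. Put $\phi_j=\ip{v_{j,a}-v'_{j,a}}{z'}$ with $a=\sign(Q_jz)$. Then
\[
\sum_j\|\phi_j\|^2=\sum_j2^{-q}\sum_a\|v_{j,a}-v'_{j,a}\|_2^2\ge k .
\]
By \eqref{eq:lin} and \eqref{eq:high}, for small $c_1$,
\[
\sum_j\|\Pi(h_j-h_j')\|^2\ge\sum_j\Big(\frac{\eta^2}2\|\Pi\phi_j\|^2-\|e_j-e_j'\|^2\Big)
\ge k\eta^2\big(cD^{-1/2}-C\eta q^{5/2}\big)\ge ck\eta^2\lambda^{-1/2}.
\]
With \eqref{eq:orth}, this gives $\|f_V-f_{V'}\|\ge2\alpha$, where $\alpha^2=c\lambda^{-9}/k$.

\textbf{(c) Information.} Let $V$ be uniform. For fixed $x$, the variables $h_j(x)$ are independent. Comparing with the model whose regression function is $\E_Vf_V$, and using \eqref{eq:near}, we bound the mutual information between $V$ and the data by
\[
I\le\frac n{2\sigma^2}\,\E_V\|f_V-\E_Vf_V\|^2\le\frac{Cn\eta^2q}{\sigma^2k}\le C\eta^2q\,kLd\le\frac m{32}.
\]
For a fixed function $\tilde f$, part (b) shows that $\{V:\|f_V-\tilde f\|<\alpha\}$ lies in a Hamming ball of radius $m/4$. By Hoeffding's inequality, its probability is at most $e^{-m/8}$.

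We use Fano's inequality in the following form, which follows from data processing (compare \cite{dw}). An event of probability at most $p_0$ under the product of the marginals has joint probability at most $(I+\log2)/\log(1/p_0)$. Since $m$ is large,
\[
P(\|\tilde f-f_V\|<\alpha)\le\frac{m/32+\log2}{m/8}\le\frac12 .
\]
The same bound holds for some fixed $V$, and $\alpha^2\ge c\lambda^{-9}\sigma\sqrt{Ld/n}$. \qed

\subsection{Proof of Proposition \ref{prop:nec}}

\textbf{(a)} Each enlarged class is a convex cone. It suffices to find a member $t\ge0$ with $\|t\|>0$ that vanishes on the sample, and to add a large multiple of it. Write $x^{(j)}$ for the coordinates of $x$. If $A_l$ is signed, three units in layer $l$ produce
\[
t(x)=(x^{(1)}+\delta x^{(2)})_++(x^{(1)}-\delta x^{(2)})_+-2(x^{(1)})_+=(\delta|x^{(2)}|-|x^{(1)}|)_+ .
\]
Almost surely, this vanishes on the sample for small $\delta>0$. With a hidden bias, take $t(x)=(x^{(1)}-\max_ix_i^{(1)})_+$. In both cases, later layers can pass $t$ on unchanged.

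\textbf{(b)} Write $x=(\zeta,z)\in\R\times\R^{d-1}$ and let $y=\mathbf 1\{\zeta\le1\}$. With $H$ the step function, put
\[
f(x)=H\Big(2\sum_{i:\,y_i=1}H\big(\ip{z_i}{z}-\tfrac d2\zeta\big)-\zeta\Big).
\]
With probability at least $1-e^{-cd}$, we have $d/2<\|z_i\|_2^2<2d$ and $\ip{z_i}{z_j}<d/4$ for all $i\ne j$. On this event, $f(x_i)=y_i$ for every $i$.

For a new point, the probability that some $\ip{z_i}{z}\ge d/4$ is at most $ne^{-d/64}$. Outside this event, $f(x)=0$ and $y=1$ whenever $1/2\le\zeta\le1$. That interval has probability greater than $0.14$, so $\|f-y\|^2>1/8$.

At the sample and at the new points just considered, all arguments of $H$ are nonzero almost surely. Sigmoids with increasing gain therefore converge to $f$ at these points. Bounded convergence gives the claim for sigmoids. \qed

\section{Applications}

\subsection{Proof of Theorem \ref{th:bias}}

Treating biases as weights on an extra coordinate gives a network $F\in\cN_L$ on $\R^{d+1}$ with
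\[
F\big((x,1)/3\big)=f(x),\qquad F\big((x,-1)/3\big)=f^-(x).
\]
Let $\tau$ be an independent uniform sign. By the triangle inequality for the sub-exponential norm, the designs $(x,1)/3$, $(x,-1)/3$ and $(x,\tau)/3$ satisfy (A2). For a unit vector $(u,t)$, Jensen's inequality gives
\[
\E(\ip{u}{x}+t\tau)_+\ge\max\Big\{\mu\|u\|_2,\ \frac{|t|-\|u\|_2}2\Big\}\ge\frac\mu4 .
\]
Theorem~\ref{th:nf} for the design $(x,\tau)/3$ now shows that $F\in\kappa D\cH$, where $D=\|f\|+\|f^-\|$ and $1\le\kappa\le C_\mu\log n$.

Theorem~\ref{th:re} does not use (A1), so it applies to the other two designs. It gives
\[
D\le\|f\|_n+\|f^-\|_n+2\kappa\gamma D,\qquad \|f-y\|\le\|f-y\|_n+\gamma(\kappa D+M).
\]
Choose the constant in $\eps_n$ so that $n\ge L(d+1)$ and $4\kappa\gamma\le\eps_n$. Then $D\le2(\|f\|_n+\|f^-\|_n)$, and the bound follows.

Softplus equals $\E(t-Z)_+$ for a standard logistic variable $Z$. Approximate $Z$ in $L^1$ by symmetric variables with finite support. This gives ReLU networks of the same depth that converge uniformly to $f$. By symmetry, their versions with negated biases converge uniformly to $f^-$. The bound passes to the limit. \qed

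\subsection{Proof of Proposition \ref{prop:mem}}

Partition the sample into at most $\min\{L,n\}$ groups, each of size at most $m=\lceil n/L\rceil$. Since $m\le d/16$, the Gaussian data matrix of a group $I$ has smallest singular value at least $\sqrt d/2$, except with probability $e^{-d/32}\le n^{-3}$. The minimum norm solution $p_I$ of $\ip{p}{x_i}=y_i$, $i\in I$, then satisfies
\[
\|p_I\|_2^2\le\frac{16m}d\le\frac1{6\log n}.
\]
For $i\notin I$, the point $x_i$ is independent of $p_I$. Given this norm bound, $\ip{p_I}{x_i}>1$ has probability at most $n^{-3}$. By a union bound, with probability at least $1-2/n$ we have $\ip{p_I}{x_i}\le1\le y_i$ for all $I$ and all $i\notin I$. Then $\max_I\ell_{p_I}$ interpolates the labels. \qed

\end{document}
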